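# Rest-Centroid: Exploiting the Solution's Structure at the Rate Set by Its Metric Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much faster a smooth convex problem can be solved when its solution is known to lie in the unit ball $K$ of an arbitrary norm. If the entropy numbers of $K$ decay like $k^{-\alpha}$ with $\alpha>1/2$, a restarted centroid method has error $O(N^{-2-2\alpha})$ after $N$ gradient evaluations, with a constant independent of the dimension. Conversely, if any randomized method has this rate, then the entropy numbers are $O(k^{-\alpha}\log k)$. Metric entropy therefore characterizes every polynomial rate faster than $N^{-3}$. For all norms invariant under sign changes, we determine the complexity at every accuracy, up to logarithms. For one-dimensional total variation the optimal rate is $N^{-4}$. An incremental version carries the upper bounds over to finite sums and to restricted strong convexity.

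## 1 Introduction

Regularized estimation in learning and signal processing leads to problems of the form

$$x^\star\in\arg\min_{x\in\mathbb R^d}\{F(x):=f(x)+\psi(x)\},\qquad f(x):=\frac1n\sum_{i=1}^n f_i(x). \tag{1}$$

Here $f$ is convex and $L$-smooth in the Euclidean norm $\|\cdot\|$. The term $\psi$ is a penalty $\lambda g$, or a constraint on $g$, for a norm $g$ that promotes some structure. A bound on $g(x^\star)$ places the solution in a known ball $K$ of that norm. We ask how many gradient evaluations this knowledge saves.

### 1.1 Accelerated and variance-reduced optimization

If $\|x^\star\|\le R$, accelerated gradient methods have error $O(LR^2/N^2)$ after $N$ gradients [2, 3]. For finite sums, Katyusha [5] reaches error $\epsilon$ with $\tilde O(n+\sqrt{nLR^2/\epsilon})$ component gradients. In high dimension both bounds are essentially optimal [4, 6], but the hard instances let the solution point in an arbitrary direction. The centre-of-gravity method converges linearly, but only once $N$ exceeds the dimension [4].

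### 1.2 The solution's structure and fast convergence

Agarwal, Negahban and Wainwright [7] showed that a decomposable regularizer and restricted strong convexity (RSC) give linear convergence down to statistical precision. Tang, Golbabaee, Bach and Davies [1] accelerated this by restarting Katyusha every $O(1+\sqrt{L/(n\mu_c)})$ passes, where $\mu_c$ is an effective RSC constant. They argue that an optimal method should use the solution's structure, and they name sparsity, group sparsity, low rank and piecewise smoothness. In their rate, structure enters only through $\mu_c$, and total variation is left as an extension. Roulet, Boumal and d'Aspremont [27] relate restart complexity to recovery thresholds.

Recent work on a question of Guzmán [8] shows that structure can also change the exponent. On the $\ell_1$ ball the optimal rate is $N^{-3}$ up to logarithms. See [9] for quadratics, [12, 13] for smooth functions, and [10, 11] for the Lipschitz counterpart. The Steiner-point methods of [11, 13] control the motion of a centre by the Gaussian width of the whole feasible set, an argument that gives $N^{-3}$ and no faster rate.

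### 1.3 This work

Let $e_N$ be the radius at which $K$ can be covered by $2^{N-1}$ Euclidean balls. Our results make the following rule precise:

$$\text{optimal error after $N$ gradients}\ \approx\ \frac{L\,e_N^2}{N^2}.$$

Thus the best method behaves like an accelerated method started from an $N$-bit description of the solution.

- For every norm, the rule characterizes the polynomial rates faster than $N^{-3}$ (Theorem 3.3).
- For every norm, with no decay assumption, we give two-sided bounds in terms of Gaussian widths (Theorem 3.4).
- For every sign-invariant norm, we determine the complexity at each accuracy, with the best $N$-term approximation error in the role of $e_N$ (Theorem 3.5).

One deterministic algorithm attains these upper bounds, and the lower bounds hold for all randomized algorithms. Section 4 extends the upper bounds to finite sums and to RSC. We count oracle calls only. The algorithm computes centroids of log-concave densities, which is much more expensive than a Katyusha iteration.

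## 2 The Rest-Centroid algorithm

A *step of size $\eta$* at $x$ returns a point $x^+$, the value $F(x^+)$ and a vector $v$ such that

$$F(u)\ge F(x^+)+\langle v,u-x\rangle+\tfrac\eta2\|v\|^2\qquad\text{for all }u. \tag{2}$$

The proximal gradient step, with $v=L(x-x^+)$, is a step of size $\eta=1/L$ [3, Lemma 2.3]. It costs two oracle calls. We use this step until Section 4.

Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$. For a compact convex set $K$, define

$$W_\sigma(K):=\int\max_{u\in K}\varphi_\sigma(y-u)\,dy,\qquad q_{K,\sigma}(y):=\frac{\max_{u\in K}\varphi_\sigma(y-u)}{W_\sigma(K)}.$$

The density $q_{K,\sigma}$ is proportional to $\exp(-\mathrm{dist}(y,K)^2/2\sigma^2)$, so it is log-concave. Its normalizer is the Wills functional of convex geometry [15, 16].

**Algorithm 1** Centroid$(y,D,S,K)$

1. Set $\theta=1/S$, $\sigma=\frac12\sqrt{\eta SD}$ and $q=q_{K,\sigma}$.
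2. Repeat $8S$ times:
   - Let $z$ be the centroid of $q$. Take a step at $x=(1-\theta)y+\theta z$.
   - If $F(x^+)\le F(y)-\theta D/2$, *accept*: set $y\leftarrow x^+$.
   - Otherwise *reject*: if $v\ne0$, multiply $q$ by $\exp\Big(-\big(1+\frac{\langle v,\,\cdot\,-z\rangle}{\sigma\|v\|}\big)_+\Big)$.
3. Output $y$.

**Algorithm 2** Rest-Centroid$(K,R,\epsilon,(S_t))$

1. Take a step at $0$ and call the resulting point $y^0$.
2. Let $T\ge0$ be the least integer with $2^T\epsilon\ge R^2/(2\eta)$.
3. For $t=1,\dots,T$, set $D_t=2^{T-t}\epsilon$ and $y^t=\text{Centroid}(y^{t-1},D_t,S_t,K)$.
4. Output $y^T$.

**The role of the restarts.** A rejected step separates the centroid from the solution by a margin $2\sigma$. This can happen only $O(\log W_\sigma(K))$ times. The period $S_t$ balances that number against the number of accepted steps. Each restart halves the target gap and resets the density at the matching resolution.

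## 3 Convergence analysis of Rest-Centroid

### 3.1 Generic assumptions

**A.1.** *The function $f$ is convex and $L$-smooth on $\mathbb R^d$. An oracle call returns $f(x)$ and $\nabla f(x)$ at any $x\in\mathbb R^d$. The function $\psi$ is known, proper, closed and convex.*

**A.2.** *The known set $K$ is the unit ball of a norm $\|\cdot\|_K$ on $\mathbb R^d$, and $R=\max_{u\in K}\|u\|$.*

Define the minimax error and the complexity by

$$\mathcal E_N:=\inf_{\text{algorithms}}\ \sup_f\ \mathbb E[f(y)-\min f],\qquad N^\star(\epsilon):=\min\{N\ge0:\mathcal E_N\le\epsilon\}.$$

The infimum is over all randomized algorithms that make at most $N$ calls and output $y$. The supremum is over all $f$ that satisfy A.1 and have a global minimizer in $K$.

Throughout, $\xi$ is a standard Gaussian vector and $P_G$ is the orthogonal projection onto $G$. The constants $c,C>0$ are universal, and $C_\alpha$ depends only on $\alpha$. We write $\Lambda:=\log(e+LR^2/\epsilon)$.

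**Definition 3.1.** *We use three measures of the size of $K$.*

- *The entropy number $e_k$ is the least radius at which $2^{k-1}$ Euclidean balls cover $K$.*
- *The Gaussian width is $w(K):=\mathbb E\max_{u\in K}\langle u,\xi\rangle$. The residual width is $w_m:=\min_{\dim G\le m}w(P_{G^\perp}K)$.*
- *The best $k$-term approximation error is $s_k:=\max_{u\in K}\min_{\|u'\|_0\le k}\|u-u'\|$.*

### 3.2 Main results

All upper bounds follow from one guarantee, which also allows the solution to lie outside $K$.

**Proposition 3.2.** *Assume A.1. Let $K$ be any nonempty compact convex set, let $\|u\|\le R$, and put $\sigma_t^2=\eta S_tD_t/4$. Suppose the positive integers $S_t$ satisfy*

$$\log W_{\sigma_t}(K)+\frac{\mathrm{dist}(u,K)^2}{2\sigma_t^2}\le S_t,\qquad t=1,\dots,T. \tag{3}$$

*Then Rest-Centroid takes $1+8\sum_tS_t$ steps, and $F(y^T)\le F(u)+\epsilon$.*

**Theorem 3.3 (Entropy determines the rate).** *Assume A.1 and A.2, and let $\alpha>1/2$ and $A>0$.*

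*(i) If $e_k\le Ak^{-\alpha}$ for all $k\ge1$, then $\mathcal E_N\le C_\alpha LA^2(N+1)^{-2-2\alpha}$ for all $N\ge0$.*

*(ii) If $\mathcal E_N\le LA^2(N+1)^{-2-2\alpha}$ for all $N\ge0$, then $e_k\le C_\alpha Ak^{-\alpha}\log(2k)$ for all $k\ge1$.*

The next result needs no decay assumption. Put

$$U(\epsilon):=\min_{m\ge0}\Big\{1+m+\Big(\frac{Lw_m^2}{\epsilon}\Big)^{1/3}\Big\},\qquad \bar N(\epsilon):=1+\sup_{0<t\le1}t\,N^\star(t^3\epsilon).$$

The function $\bar N-1$ is the least majorant of $N^\star$ that grows no faster than $\epsilon^{-1/3}$ as $\epsilon$ decreases.

**Theorem 3.4 (Every norm).** *Under A.1 and A.2, for every $\epsilon>0$,*

$$\frac{c\,U(\epsilon)}{\log^{4/3}(2d)}\le\bar N(\epsilon)\le C\Lambda^2\,U(\epsilon). \tag{4}$$

*Moreover,*

$$\frac{c\,L\,w(K)^2}{\log^4(2d)}\le\sup_{N\ge0}\,(N+1)^3\mathcal E_N\le C\,L\,w(K)^2. \tag{5}$$

**Theorem 3.5 (Sign-invariant norms).** *Assume A.1 and A.2, and suppose that $K$ is invariant under sign changes of the coordinates. Let $k(\epsilon)$ be the least $k\ge1$ with $Ls_k^2/k^2\le\epsilon$. Then, for every $\epsilon>0$,*

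$$c\,k(\epsilon)\le1+N^\star(\epsilon)\le C\Lambda\big(\Lambda+\log^{3/2}(2d)\big)\,k(\epsilon).$$

**Proof technique.** The upper bounds combine the centre-of-gravity method [4] with the coupling used in accelerated level methods [29, 13]. Centroids of log-concave posteriors and of enlarged convex bodies have been used in learning theory [18, 17]. The bound on the Wills functional by covering numbers and local widths is taken from Mourtada [16].

The hard functions are smoothed maxima, as in [14], with a random centre. To place them inside an arbitrary norm ball we use the dimension-halving argument of Milman and Pisier [21]. Embedding cubes in sign-invariant sets goes back to Donoho [22]. Complete proofs are in the supplementary material.

**Constrained and penalized problems.** Every upper bound holds for (1) in the form $F(y)\le\min_KF+\epsilon$. The hard functions satisfy $\min_Kf=\min f=0$, so the lower bounds also apply to minimization over $K$. They apply to small penalties as well. Indeed, for such $f$, every minimizer of $F=f+\lambda\|\cdot\|_K$ lies in $K$, and $F(y)-\min F\ge f(y)-\lambda$.

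**Statistical and computational complexity.** The squared Gaussian width is the standard measure of sample complexity in structured recovery. By (5), for every norm it is also the best constant in an $N^{-3}$ rate, up to logarithms. On the $\ell_1$ ball, (5) removes the factor $\log N$ from the upper bound of [13].

**Structured sparsity.** Theorem 3.5 covers weighted and sorted $\ell_1$ norms, group norms with or without overlaps, and $k$-support norms. It applies to slow and fast rates alike, and it does not require decomposability.

## 4 Incremental Rest-Centroid

For finite sums, Katyusha can implement a step that is $n$ times longer. This uses the proximal reduction of Catalyst [24] with the error test of Monteiro and Svaiter [23].

**Corollary 4.1.** *Suppose every $f_i$ is convex and $L$-smooth. Then a step of size $n/L$ can be computed with $O(n\log 2n)$ component evaluations in expectation. Hence every upper bound of Section 3 holds with $L/n$ in place of $L$, at this cost per call. In particular, if $e_k\le Ak^{-\alpha}$ with $\alpha>1/2$, accuracy $\epsilon$ has expected cost at most*

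$$C_\alpha\,n\log(2n)\Big(1+\Big(\frac{LA^2}{n\epsilon}\Big)^{\frac1{2+2\alpha}}\Big).$$

We now turn to the setting of [1]. Let $x^\star$ minimize $f+\lambda g$, and let $K$ be the unit ball of $g$.

**A.3.** *For a nonzero subspace $\mathcal M$, we have $g(a+b)=g(a)+g(b)$ whenever $a\in\mathcal M$ and $b\in\mathcal M^\perp$. Put $\Phi:=\max_{a\in\mathcal M\setminus\{0\}}g(a)/\|a\|$.*

**A.4.** *There are $\gamma>0$ and $\tau\ge0$ with $\mu:=\frac\gamma2-64\tau\Phi^2>0$ such that, for all $h$,*

$$f(x^\star+h)-f(x^\star)-\langle\nabla f(x^\star),h\rangle\ge\tfrac\gamma2\|h\|^2-\tau g(h)^2.$$

**Corollary 4.2.** *Assume A.3 and A.4, and let every $f_i$ be convex and $L$-smooth. Suppose we are given $x$ and $r$ with*

$$g(x-x^\star)\le r,\qquad r\ge r_\star:=\max\{64\lambda\Phi^2/\mu,\ 32\,g(x^\star_{\mathcal M^\perp})\}.$$

*Then one run of incremental Rest-Centroid returns $x'$ with $g(x'-x^\star)\le r/2$. Its expected number of passes over the data is*

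$$\tilde O\Big(\min_{m\ge0}\Big\{1+m+\Big(\frac{L\Phi^2w_m^2}{n\mu}\Big)^{1/3}\Big\}\Big).$$

*If $e_k\le Ak^{-\alpha}$ with $\alpha>1/2$, then $\tilde O\big(1+(LA^2\Phi^2/(n\mu))^{1/(2+2\alpha)}\big)$ passes suffice.*

Repeating the run gives linear convergence down to $r_\star$. The quantity $\lambda\Phi^2/\mu$ is the usual statistical error in the norm $g$ [28]. The restart period of [1], where progress is measured in function value, has exponent $1/2$ in the condition number. Here the exponent is at most $1/3$, and it decreases as the regularizer becomes more restrictive.

## 5 Examples

Table 1 gives the complexity for several regularizers. We write $Q=L/\epsilon$, and assume that $Q\ge C$ and that $d$ is at least a large constant times the stated bound. Constants may depend on $a>0$.

*Table 1: Gradient complexity when $g(x^\star)\le1$.*

| Structure | $g(x)$ | $N^\star(\epsilon)$ |
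|---|---|---|
| Piecewise constant | $\sqrt d\,\big(\lvert x_1\rvert+\sum_j\lvert x_{j+1}-x_j\rvert\big)$ | $\Theta(Q^{1/4})$ |
| Multiscale sparsity | $\sum_jj^a\lvert x_j\rvert$ | $\tilde\Theta(Q^{1/(3+2a)})$ |
| Smoothness | $(\sum_jj^{2a}x_j^2)^{1/2}$ | $\tilde\Theta(Q^{1/(2+2a)})$ |
| Group sparsity | group norm, disjoint groups of size $b$ | $\tilde\Theta(\min\{Q^{1/2},(bQ)^{1/3}\})$ |
| Low rank | nuclear norm on $b\times b$ matrices | $\Theta(\min\{Q^{1/2},(bQ)^{1/3}\})$ |

The total variation ball is normalized to have Euclidean radius one. On it, acceleration gives $Q^{1/2}$ and a Gaussian-width bound gives $Q^{1/3}$, while the optimal order is $Q^{1/4}$. For finite sums, Corollary 4.1 gives $\tilde O(n+n^{3/4}Q^{1/4})$ component evaluations, compared with $\tilde O(n+n^{1/2}Q^{1/2})$ for Katyusha.

## 6 Conclusion

The gradient complexity of a structured problem is governed by the same quantities that govern compression and estimation of its solution. Three questions remain open.

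1. For rates slower than $N^{-3}$ and norms that are not sign-invariant, we determine only the envelope $\bar N$ in general.
2. We have not shown that the dependence on $n$ in Section 4 is optimal.
3. We do not know whether these rates can be attained with iterations as cheap as those of Katyusha.

---

# Supplementary Material

Section A proves the upper bounds and Section B the lower bounds. Section C treats finite sums, and Section D verifies Table 1.

We use four classical facts. Here $\mathsf N(X,r)$ is the least number of Euclidean balls of radius $r$ that cover a compact set $X$.

**F1** (Grünbaum's inequality; see [19]). Under a log-concave probability density, every closed halfspace containing the centroid has mass at least $1/e$.

**F2** (McMullen, Tsirelson, Vitale; see [15]). For compact convex $X$,
$$W_\sigma(X)=\mathbb E\exp\max_{u\in X}\Big(\frac{\langle u,\xi\rangle}\sigma-\frac{\|u\|^2}{2\sigma^2}\Big)\le e^{w(X)/\sigma}.$$

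**F3** (Sudakov and Dudley; see [20, Ch. 5]).
$$c\sup_{r>0}r\sqrt{\log\mathsf N(X,r)}\le w(X)\le C\int_0^\infty\sqrt{\log\mathsf N(X,r)}\,dr.$$

**F4** (Figiel, Tomczak-Jaegermann and Pisier; see [20, Chs. 2–3]). For the unit ball $X$ of any norm on $\mathbb R^m$, there is a positive definite matrix $B$ with
$$\mathbb E\|B\xi\|_X\cdot\mathbb E\max_{u\in X}\langle u,B^{-1}\xi\rangle\le Cm\log(2m).$$

## A Proofs of the upper bounds

### A.1 Proof of Proposition 3.2

Applying (2) at $x=0$ gives

$$F(y^0)\le F(u)-\langle v,u\rangle-\tfrac\eta2\|v\|^2\le F(u)+\frac{R^2}{2\eta}\le F(u)+2^T\epsilon.$$

It therefore suffices to analyse one run of Algorithm 1. We show that under (3), an input with $F(y)\le F(u)+2D$ gives an output with $F(y)\le F(u)+D$.

Suppose not. Since $F(y)$ never increases, $F(y)>F(u)+D$ throughout the run. Each accepted step lowers $F(y)$ by at least $D/(2S)$, so fewer than $2S$ steps are accepted.

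*Rejected steps have a margin.* In a rejected step, apply (2) at the point $(1-\theta)y+\theta u=x+\theta(u-z)$. By convexity,

$$F(y)-\theta D>F\big((1-\theta)y+\theta u\big)>F(y)-\tfrac{\theta D}2+\theta\langle v,u-z\rangle+\tfrac\eta2\|v\|^2.$$

Hence $\theta\langle v,z-u\rangle>\frac{\theta D}2+\frac\eta2\|v\|^2\ge\sqrt{\eta\theta D}\,\|v\|$. So $v\neq0$, and

$$\langle v,z-u\rangle>2\sigma\|v\|. \tag{6}$$

*There are few rejected steps.* Suppose $M$ steps are rejected. Write the factors applied to $q$ as $e^{-V_1},\dots,e^{-V_M}$, and put $Z=\int q_{K,\sigma}\,e^{-\sum_jV_j}$.

Each $V_j$ is convex, so $q$ stays log-concave. Each $V_j$ is nonnegative, and is at least $1$ on a halfspace containing the current centroid. By F1, each factor multiplies the total mass by at most $1-(1-e^{-1})/e<e^{-1/4}$. Thus $\log Z\le-M/4$.

For a lower bound on $Z$, let $p=\varphi_\sigma(\cdot-u)$, and let $u'$ be the point of $K$ nearest to $u$. Since $q_{K,\sigma}\ge\varphi_\sigma(\cdot-u')/W_\sigma(K)$, condition (3) gives

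$$\mathrm{KL}(p\,\|\,q_{K,\sigma})\le\log W_\sigma(K)+\frac{\|u-u'\|^2}{2\sigma^2}\le S.$$

By (6), $\int pV_j\le\mathbb E(\xi_1-1)_+=0.08331\ldots<1/12$. Jensen's inequality now gives

$$\log Z\ge-\mathrm{KL}(p\,\|\,q_{K,\sigma})-\sum_j\int pV_j\ge-S-\frac M{12}.$$

The two bounds imply $M\le6S$. The run then has fewer than $8S$ steps, a contradiction. ∎

### A.2 Proof of Theorem 3.3(i)

The hypothesis gives $R=e_1\le A$ and $\log\mathsf N(K,r)\le(A/r)^{1/\alpha}$ for all $r>0$.

Given $S\ge1$, put $r=A(S/2)^{-\alpha}$ and cover $K$ by at most $e^{S/2}$ balls of radius $r$. Let $K_i$ be their nonempty intersections with $K$. Since $\alpha>1/2$, F3 gives

$$w(K_i)\le C\int_0^r(A/\rho)^{1/(2\alpha)}d\rho\le C_\alpha AS^{1/2-\alpha}.$$

By definition, $W_\sigma(K)\le\sum_iW_\sigma(K_i)$. So F2 yields

$$\log W_\sigma(K)\le S/2+C_\alpha AS^{1/2-\alpha}/\sigma.$$

With $\sigma^2=\eta SD/4$, the right side is at most $S$ once $S^{2+2\alpha}\ge C_\alpha A^2/(\eta D)$. Let $S_t$ be the least such integer for $D=D_t$.

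Since $D_t\le A^2/\eta$, rounding costs only a constant factor, and $\sum_tS_t$ is bounded by a geometric series. Proposition 3.2 therefore gives accuracy $\epsilon$ within

$$1+C_\alpha\big(A^2/(\eta\epsilon)\big)^{1/(2+2\alpha)}$$

steps. This proves the claim for $N\ge C_\alpha$. For smaller $N$, output $0$, whose error is at most $LR^2/2$. ∎

### A.3 Upper bounds in Theorem 3.4

The functional $W_\sigma$ is monotone under inclusion and multiplicative over orthogonal products. In one dimension, $W_\sigma([-R,R])=1+2R/(\sigma\sqrt{2\pi})$. Since $\sigma_t^2\ge\epsilon/(4L)$,

$$\log W_{\sigma_t}([-R,R])\le\log\big(1+2\sqrt{LR^2/\epsilon}\big)\le\Lambda. \tag{7}$$

Let $G$ attain $w_m$. Then $K$ lies in the product of $P_{G^\perp}K$ with a cube of half-side $R$ in $G$. By F2 and (7),

$$\log W_{\sigma_t}(K)\le m\Lambda+w_m/\sigma_t.$$

So (3) holds for every $u\in K$ with $S_t=\lceil1+2m\Lambda+(16Lw_m^2/D_t)^{1/3}\rceil$. There are $O(\Lambda)$ stages, and hence

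$$N^\star(\epsilon)\le C\Big((1+m)\Lambda^2+(Lw_m^2/\epsilon)^{1/3}\Big). \tag{8}$$

Apply (8) at accuracy $t^3\epsilon$ and multiply by $t$. Since $t(\Lambda+3\log\frac1t)^2\le C\Lambda^2$ for $0<t\le1$, the upper bound in (4) follows.

For (5), take $m=0$ and note that $R\le Cw(K)$. If $\epsilon\le Lw(K)^2$, then (8) gives $N^\star(\epsilon)\le C(Lw(K)^2/\epsilon)^{1/3}$. Together with $\mathcal E_0\le LR^2/2$, this proves the upper bound in (5). ∎

### A.4 Upper bound in Theorem 3.5

Write $k=k(\epsilon)$ and $s=s_k$. If $k\ge d$, use (8) with $m=d$. Otherwise $s>0$, and we put $\beta=s/\sqrt k$.

Two properties of $K$ will be used. First, every $u\in K$ has fewer than $2k$ entries of magnitude greater than $\beta$, by the definition of $s$. Second, shrinking the magnitudes of coordinates keeps a point in $K$, by convexity and sign invariance.

Build a set $J$ of coordinates, starting from $J=\emptyset$. Suppose some $u^I\in K$ has magnitude greater than $3k\beta/|I|$ at every coordinate of a set $I$ disjoint from $J$, where $1\le|I|\le k$. Then add $I$ to $J$, and repeat.

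We claim that $|J|<2k$ throughout. Otherwise, consider the first time that $|J|\ge2k$, when also $|J|<3k$. Restrict each $u^I$ to its set $I$, and add these vectors with weights $|I|/(3k)$. The weights sum to less than one, so the result lies in $K$. It has at least $2k$ entries of magnitude greater than $\beta$, which is impossible.

When the construction stops, every $u\in K$ has the following property: for $j\le k$, its $j$-th largest magnitude outside $J$ is at most $3k\beta/j$. Its $k$ largest entries outside $J$ therefore have $\ell_1$ norm at most $\rho:=3k\beta(1+\log k)$. Its other entries outside $J$ have Euclidean norm at most $s$. Hence $\mathrm{dist}(u,K')\le s$, where

$$K':=[-R,R]^J\times\{x\in\mathbb R^{J^c}:\|x\|_1\le\rho\}.$$

Run Rest-Centroid with $K'$ and a constant period $S\ge4k$. Then $\sigma_t^2\ge k\epsilon/L\ge\beta^2$. The unit $\ell_1$ ball has width at most $\sqrt{2\log2d}$. By F2 and (7), the left side of (3) is therefore at most

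$$2k\Lambda+3k(1+\log k)\sqrt{2\log2d}+k/2.$$

So $S=\lceil Ck(\Lambda+\log^{3/2}(2d))\rceil$ suffices, and there are $O(\Lambda)$ stages. ∎

## B Proofs of the lower bounds

### B.1 A random cube is hard

**Lemma B.1.** *Let $G$ be a subsp0ace of dimension $k\ge\max\{1,64N\}$, identified with $\mathbb R^k$ by an orthonormal basis. Suppose that a uniform point of $[-\beta,\beta]^k$ lies in $P_GK$ with probability at least $7/8$. Then*

$$\mathcal E_N\ge\frac{L\beta^2}{1000\,k}.$$

*Proof.* Let $a$ be uniform on the cube, and put $\rho=\beta/(16k)$. Define

$$f_a(x):=L\max_{\|p\|_1\le\rho}\Big\{\langle p,P_Gx-a\rangle-\tfrac12\|p\|^2\Big\}.$$

This function is convex, $L$-smooth and nonnegative, and it vanishes when $P_Gx=a$. It is therefore an admissible instance whenever $a\in P_GK$. From now on we write $x$ for $P_Gx$. Choosing $p$ on a coordinate axis gives

$$f_a(x)\ge L\rho\big(\|x-a\|_\infty-\rho/2\big). \tag{9}$$

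The maximizing $p$ is obtained by soft-thresholding $x-a$ at a level at least $\|x-a\|_\infty-\rho$. So the value and the gradient can be computed without any coordinate $i$ that is known to satisfy

$$|x_i-a_i|\le\|x-a\|_\infty-\rho. \tag{10}$$

Fix the algorithm's random seed. We simulate the oracle by disclosing coordinates of $a$, and we maintain the following invariant. Given the history, the undisclosed coordinates are independent and uniform on known intervals $I_i$ of length at least $\beta$. Initially all these intervals have length $2\beta$.

*Probes.* A probe at $x$ does three things.

1. It discloses the index and value of the undisclosed coordinate that maximizes $|x_i-a_i|$. Call this maximum $M$.
2. It replaces each $I_i$ by $I_i'=I_i\cap[x_i-M,x_i+M]$.
3. It discloses every coordinate whose interval is now shorter than $\beta$.

Conditioning on the first disclosure restricts the other coordinates to a product of intervals. Hence a probe preserves the invariant.

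Consider the product of $|I_i'|/|I_i|$ over the coordinates undisclosed before the probe. It equals the conditional distribution function of $M$, evaluated at $M$. That function is continuous, so the product is uniform on $[0,1]$. Therefore $\sum_i\log(|I_i|/|I_i'|)$ has conditional mean $1$.

A coordinate disclosed in step 3 has contributed more than $\log2$ in total to these sums. It follows that

$$\mathbb E[\text{number of disclosures}]\le\Big(1+\frac1{\log2}\Big)\,\mathbb E[\text{number of probes}]. \tag{11}$$

*Answering a query.* Given a query $x$, probe repeatedly at $x$. Stop when nothing is undisclosed, or when a maximum is at least $\rho$ below the preceding maximum for this query. All undisclosed coordinates then satisfy (10), so the history determines the oracle's answer.

After a probe with maximum $M$, every remaining interval lies in $[x_i-M,x_i+M]$. The next maximum therefore exceeds $M-\rho$ with probability at most $2k\rho/\beta=1/8$. So a query uses at most $1+8/7$ probes in expectation.

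*Conclusion.* By (11), $N$ queries disclose at most $8N\le k/8$ coordinates in expectation. With probability at least $7/8$, some coordinate $i$ remains undisclosed. Given the history, the output $y$ then satisfies $|y_i-a_i|\ge\beta/16$ with probability at least $7/8$.

By (9), with probability at least $5/8$ the instance is admissible and $f_a(y)\ge L\beta^2/(512k)$. Averaging over the seed proves the lemma. ∎

### B.2 Finding cubes in an arbitrary norm ball

**Lemma B.2.** *Assume A.2, and put $J=\lceil\log_2d\rceil$ and $N_j=\lfloor2^j/64\rfloor$. There are subspaces $G_0\subset\dots\subset G_J=\mathbb R^d$, with $\dim G_j=2^j$ for $j<J$, such that $H_j:=G_{j+1}\cap G_j^\perp$ satisfies*

$$w(P_{H_j}K)\le C(j+1)\sqrt{2^{3j}\mathcal E_{N_j}/L},\qquad0\le j<J. \tag{12}$$

*Moreover, $w(P_{G_0}K)\le C\sqrt{\mathcal E_0/L}$.*

*Proof.* We construct the subspaces downwards from $G_J$. Given $G_{j+1}$, apply F4 to $X=P_{G_{j+1}}K$ inside that space. Let $G_j$ be spanned by the top $2^j$ eigenvectors of $B$, and let $\nu$ be the smallest of their eigenvalues. Then

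$$\nu^2P_{G_j}\preceq B^2,\qquad\nu^{-2}P_{H_j}\preceq B^{-2}.$$

The expectation of a convex function of a centred Gaussian vector is monotone in the covariance. Also $X\cap G_j\subset P_{G_j}K$. Writing $\ell_j=\mathbb E\|P_{G_j}\xi\|_{P_{G_j}K}$, we obtain

$$\ell_j\,w(P_{H_j}K)\le\mathbb E\|B\xi\|_X\cdot\mathbb E\max_{u\in X}\langle u,B^{-1}\xi\rangle\le C2^j(j+1). \tag{13}$$

Let $a$ be uniform on a cube of half-side $\beta$ in $G_j$. By Jensen's inequality, replacing its coordinates by independent signs $\pm\beta$ can only increase the expectation of a norm. Replacing those signs by $\beta\sqrt{\pi/2}\,\xi_i$ can only increase it again. So

$$\mathbb E\|a\|_{P_{G_j}K}\le\beta\sqrt{\pi/2}\,\ell_j.$$

For $\beta=1/(11\ell_j)$, Markov's inequality verifies the hypothesis of Lemma B.1. Hence $\mathcal E_{N_j}\ge cL/(2^j\ell_j^2)$. Substituting into (13) gives (12).

The last claim is Lemma B.1 with $k=1$ and $N=0$, applied to the interval $P_{G_0}K$. ∎

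### B.3 Lower bounds in Theorem 3.4

Gaussian width is subadditive over orthogonal projections, and $2^j\le64(N_j+1)$. Summing all the bounds of Lemma B.2 therefore gives the lower bound in (5).

For (4), put $M=\bar N(\epsilon)\ge1$. For an integer $N\ge M$, take $t=M/N$ in the definition of $\bar N$. This gives $N^\star(t^3\epsilon)\le N$, that is,

$$N^3\mathcal E_N\le\epsilon M^3.$$

Choose $i$ with $64M\le2^i<128M$. If $2^i\ge d$, then $w_{2^i}=0$. Otherwise, $N_j=2^j/64\ge M$ for all $j\ge i$, and (12) gives

$$w_{2^i}\le\sum_{j=i}^{J-1}w(P_{H_j}K)\le C\log^2(2d)\sqrt{\epsilon M^3/L}.$$

In both cases, taking $m=2^i$ shows that $U(\epsilon)\le CM\log^{4/3}(2d)$. ∎

### B.4 Proof of Theorem 3.3(ii)

Set $G_j=\mathbb R^d$ and $H_j=\{0\}$ for $j\ge J$. The hypothesis and Lemma B.2 give

$$w(P_{H_j}K)\le C_\alpha A(j+1)2^{j(1/2-\alpha)},\qquad w(P_{G_0}K)\le CA.$$

Since $\alpha>1/2$, these bounds are summable. Thus

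$$w(P_{G_i^\perp}K)\le C_\alpha A(i+1)2^{i(1/2-\alpha)},\qquad R\le Cw(K)\le C_\alpha A.$$

Put $r_j=C_\alpha A(j+1)2^{-j\alpha}$, with a sufficiently large constant. Fix $i\ge0$ and cover each orthogonal part of $K$ separately.

- By F3, $P_{G_i^\perp}K$ is covered by at most $\exp(2^i)$ balls of radius $r_i$.
- For $j<i$, F3 covers $P_{H_j}K$ by at most $\exp(2^j)$ balls of radius $r_j$ in $H_j$. Since $\dim H_j\le2^j$, the volumetric bound covers each of them by at most $\exp(C_\alpha(i-j)2^j)$ balls of radius $2^{j-i}r_i$.
- The interval $P_{G_0}K$ is covered by at most $\exp(C_\alpha(i+1))$ balls of radius $r_i$.

Take the product of these covers. Since $\sum_{j<i}(i-j)2^j\le2^{i+1}$, it covers $K$ by at most $\exp(C_\alpha2^i)$ balls of radius $3r_i$. This proves the claim for $k\ge C_\alpha$. For smaller $k$, use $e_k\le R\le C_\alpha A$. ∎

### B.5 Lower bound in Theorem 3.5

Let $N=N^\star(\epsilon)$ and $k=64(N+1)$. If $k\ge d$, then $s_k=0$ and $k(\epsilon)\le k$. Otherwise, let $u\in K$ attain $s_k$, and put $\beta=s_k/\sqrt{2k}$.

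We claim that there are $k$ disjoint blocks of coordinates on each of which $u$ has norm at least $\beta$. If $u$ has $k$ entries of magnitude at least $\beta$, take singletons. If not, the entries beyond the largest $k$ all have magnitude less than $\beta$, and their squares sum to $2k\beta^2$. Grouping them greedily gives $k$ blocks with squared norms in $[\beta^2,2\beta^2)$.

The normalized restrictions of $u$ to these blocks are orthonormal. Since $K$ is closed under shrinking coordinates and changing signs, it contains the cube of half-side $\beta$ in this basis. Lemma B.1 gives

$$\epsilon\ge\mathcal E_N\ge\frac{Ls_k^2}{2000k^2}.$$

As $s_k$ is nonincreasing and $45^2>2000$, we conclude that $k(\epsilon)\le45k$. ∎

## C Proofs of Corollaries 4.1 and 4.2

**Proof of Corollary 4.1.** Put $\eta=n/L$. It suffices to find $x^+$ and $v\in\partial F(x^+)$ with

$$\|\eta v+x^+-x\|\le\|x^+-x\|. \tag{14}$$

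Indeed, squaring (14) gives $\langle v,x-x^+\rangle\ge\frac\eta2\|v\|^2$, and the subgradient inequality then gives (2).

Let $H=F+\|\cdot-x\|^2/(2\eta)$, with minimizer $p$, and treat the quadratic as part of the proximal term. One proximal gradient step from $x$ gives a point whose gap in $H$ is at most $\frac L2\|x-p\|^2$.

For a $\mu_0$-strongly convex proximal term, Katyusha reduces the expected gap by a factor $\delta$ with $O((n+\sqrt{nL/\mu_0})\log\frac1\delta)$ component gradients [5]. Take $\mu_0=L/n$ and $\delta=1/(32n^2)$. At cost $O(n\log2n)$, we obtain a point $y$ that satisfies, with probability at least $1/2$,

$$H(y)-H(p)\le\Delta:=\frac{L\|x-p\|^2}{32n^2}.$$

Let $x^+$ be one more proximal gradient step from $y$. Then

$$\zeta:=L(y-x^+)+\nabla f(x^+)-\nabla f(y)\in\partial H(x^+),$$

so $v:=\zeta-(x^+-x)/\eta$ lies in $\partial F(x^+)$. On the event above, the descent inequality gives $\frac L2\|y-x^+\|^2\le\Delta$, and strong convexity gives $\|x^+-p\|^2\le2\eta\Delta$. Hence

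$$\eta\|\zeta\|\le2\eta\sqrt{2L\Delta}=\tfrac12\|x-p\|,\qquad\|x^+-p\|\le\tfrac14\|x-p\|.$$

These imply (14). The test (14) can be checked directly, so we repeat until it passes, which takes at most two attempts in expectation. One more pass evaluates $F(x^+)$.

The analysis of Rest-Centroid in Section A uses $L$ only through $\eta=1/L$, so it applies with $L/n$ in place of $L$. ∎

**Proof of Corollary 4.2.** We use a larger penalty during the run, as in the multistage method of [25]. Put

$$\lambda'=\frac{\mu r}{32\Phi^2}\ge2\lambda,\qquad\epsilon=\frac{\lambda'r}{16}.$$

Run incremental Rest-Centroid on $F'=f+\lambda'g$, with the origin moved to $x$ and with the set $rK$. Since $x^\star\in x+rK$, the output satisfies $F'(x')\le F'(x^\star)+\epsilon$. We have $r^2/\epsilon=512\Phi^2/\mu$, so (8) and Corollary 4.1 give the stated costs.

Let $h=x'-x^\star$, and let $\mathcal B\ge0$ denote the left side of the inequality in A.4. Optimality of $x^\star$ gives $|\langle\nabla f(x^\star),h\rangle|\le\lambda g(h)$. By A.3 and the triangle inequality,

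$$g(x^\star)-g(x')\le2g(x^\star_{\mathcal M^\perp})+g(h_{\mathcal M})-g(h_{\mathcal M^\perp})\le\frac r{16}+2\Phi\|h\|-g(h).$$

Combining these inequalities yields

$$\mathcal B+\tfrac{\lambda'}2g(h)\le\tfrac{\lambda'r}8+2\lambda'\Phi\|h\|.$$

Suppose that $g(h)>r/2$. Then $\mathcal B+\frac{\lambda'}4g(h)<2\lambda'\Phi\|h\|$. In particular $g(h)<8\Phi\|h\|$, so A.4 gives $\mathcal B\ge\mu\|h\|^2$. Hence $\|h\|<2\lambda'\Phi/\mu$, and

$$g(h)<16\lambda'\Phi^2/\mu=r/2.$$

This is a contradiction. ∎

## D Verification of Table 1

**Total variation.** Map $x$ to the step function on $[0,1]$ with values $\sqrt d\,x_j$ on $d$ equal intervals. This is an isometry into $L^2$. It sends $K$ into the functions with supremum and variation at most one, a class whose $L^2$ metric entropy at radius $r$ is $O(1/r)$ [26]. So $e_k\le C/k$, and Theorem 3.3(i) gives $\mathcal E_N\le CL/N^4$.

Conversely, let $k=64N\le d$. Take the normalized indicators of $k$ disjoint intervals of length $\lfloor d/k\rfloor\ge d/(2k)$. They are orthonormal, and each has $g$-norm at most $2\sqrt{2k}$. So $K$ contains the cube of half-side $(2k)^{-3/2}$ in this basis. Lemma B.1 gives $\mathcal E_N\ge cL/N^4$.

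**Sign-invariant norms.** For $k\le d/2$, the three middle rows have, respectively,

$$s_k\asymp k^{-a-1/2},\qquad s_k\asymp k^{-a},\qquad s_k\asymp\min\{1,\sqrt{b/k}\}.$$

For the lower estimates, use a vector that is constant on the first $2k$ coordinates and zero elsewhere, with groups numbered consecutively.

For the upper estimates, recall that deleting the $j$ largest entries of a vector $x$ leaves Euclidean norm at most $\|x\|_1/\sqrt{j+1}$. In the first case, keep the first $\lceil k/2\rceil$ coordinates and the $\lfloor k/2\rfloor$ largest of the rest. In the second, keep the first $k$ coordinates. In the third, keep the $\lfloor k/b\rfloor$ largest groups. Theorem 3.5 then gives the three rows.

**Nuclear norm.** Here $w(K)$ is the expected operator norm of a $b\times b$ Gaussian matrix, which is at most $2\sqrt b$. So (5) and the accelerated gradient method give the upper bound.

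For the lower bound, choose $k=64N\le b^2$ entries lying in $j=\lceil k/b\rceil$ rows. A matrix supported on them has rank at most $j$. If its entries have magnitude at most $(jk)^{-1/2}$, its nuclear norm is at most one. Lemma B.1 gives $\mathcal E_N\ge cL/(jk^2)\ge cL\min\{N^{-2},bN^{-3}\}$. ∎
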